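# Sharp Rates for Human-Agreement Control under Data-Dependent Pre-Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

PACE sends each evaluation instance to one LLM Judge and reports the verdicts with the lowest estimated risk of disagreeing with a human. With $n$ calibration and $m$ test instances, its marginal false discovery rate (mFDR) is known to exceed the target by at most order $m^{-1/2}+n^{-1/5}+\gamma_m^{1/2}n^{1/10}+\zeta_m^{1/2}$, where $\gamma_m$ and $\zeta_m$ measure routing instability. We determine the exact order. For the Gaussian kernel that PACE uses, and bandwidths $h$ down to order $n^{-1/3}+(\log^2m/m)^{1/3}$, the worst-case excess is $\Theta(h^2+\gamma_m+\zeta_m)$. The upper bound is two-sided and also controls coverage. We then give a debiased procedure, still with one Judge call per instance, whose error is $O(n^{-4/5}+\gamma_m+\zeta_m)$ plus a test-batch term that is negligible at the usual routing rates. No reporting procedure improves on this rate for disagreement and coverage jointly.

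## 1 Introduction

An LLM Judge is useful only if the verdicts it reports usually match human preferences. Selective evaluation allows abstention and asks that the disagreement rate among reported verdicts, the mFDR, be at most $\alpha$.

PACE (Anonymous, 2026) pursues this goal at low cost. A router, possibly learned from the unlabeled test batch, picks one Judge per instance. Kernel regression on labeled data turns that Judge's confidence into an estimated risk, and verdicts are reported in order of risk until a shared budget is spent. For bandwidth $h\asymp n^{-1/5}$, Theorem 1 of that paper gives

$$\mathrm{mFDR}\le\alpha+O\big(m^{-1/2}+n^{-1/5}+\gamma_m^{1/2}n^{1/10}+\zeta_m^{1/2}\big).\tag{1}$$

This guarantee has two shortcomings. It decays slowly: the excess is $n^{-3/20}$ for quantile routing with $n\asymp m$, and the bound vanishes only if $\gamma_m=o(n^{-1/5})$. It also has no accompanying lower bound. We therefore ask:

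*How accurately can disagreement and coverage be controlled when the router is learned from the test batch?*

The proof of (1) charges a full unit for every decision that differs from the oracle's. Most such decisions lie near the cutoff, where they should cost much less. The obstacle is that the router sees entire test inputs, which may determine their labels. By rerouting calibration instances, it can correlate the reported set with the errors being counted. We control this dependence by showing that a small change in routing can create only a limited number of crossings of the cutoff.

Our contributions are as follows:

1. **The exact rate of PACE.** With the procedure and the distributional assumptions unchanged, the Gaussian-kernel rate is $h^2+\gamma_m+\zeta_m$, and each term is necessary (Theorems 1 and 2). A separate bound strengthens (1) for every kernel and all sample sizes (Proposition 2).
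2. **A faster procedure.** One scalar correction to the risk budget, combined with a piecewise-linear fit, lowers the calibration term to $n^{-4/5}$ (Theorem 3).
3. **A minimax bound.** Every procedure loses order $n^{-4/5}+\gamma_m+\zeta_m$ in disagreement or coverage (Theorem 4).

## 2 Related Work

**Selective LLM judging.** Jung et al. (2025) calibrate a cascade of Judges, and Badshah et al. (2026) calibrate a threshold on a fixed uncertainty score. Vu et al. (2026) bound the $F_\beta$ regret of routers trained on labeled data. Our closest predecessor is Anonymous (2026). We take from it the model, the assumptions, and the idea of comparing all estimates with those under a population router.

**Statistical risk control.** The pooled local-FDR rule is due to Sun & Cai (2007) and Cai & Sun (2009). Marandon et al. (2022) give remainder terms for its plug-in version in mixture models. Conformal selection controls the FDR in finite samples (Jin & Candès, 2023; Bai & Jin, 2024). For thresholding a fixed score, Angelopoulos (2026) bounds the excess selective risk by a stability quantity divided by $n$. These conformal validity bounds can be tighter than ours where they apply. They rest on exchangeability of calibration and test records, which a router fitted to the test batch alone can destroy.

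**Fast rates and debiasing.** That a margin condition makes plug-in errors second order is a classical idea (Audibert & Tsybakov, 2007). Our budget correction adapts one-step estimation as used for resource-constrained treatment rules (Luedtke & van der Laan, 2016; Qiu et al., 2022). What is new here is the control of test-dependent routing at second order, and the matching rates that follow.

## 3 Preliminaries

On an instance $X$ with human label $Y\in\{1,2\}$, Judge $g\in[M]$ has confidence $C^{(g)}\in[0,1]$ and disagreement indicator $D^{(g)}\in\{0,1\}$. The $n\ge2$ calibration instances and $m\ge3$ test instances are i.i.d. Primes mark calibration quantities.

The router $\widehat\rho$ is computed from the test inputs $X_1,\dots,X_m$ and an independent random seed. It is *frozen* if it depends only on the seed, which may include external training data. An instance sent to Judge $G=\widehat\rho(X)$ has record $Z=(G,C^{(G)})$ and disagreement $D=D^{(G)}$.

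Let $R_i\in\{0,1\}$ indicate that test verdict $i$ is reported. Define coverage and excess disagreement by

$$\mathrm{cov}=\frac1m\sum_i\mathbb ER_i,\qquad \mathcal E=\frac1m\sum_i\mathbb E[(D_i-\alpha)R_i].$$

Then $\mathrm{mFDR}=\alpha+\mathcal E/\mathrm{cov}$. We set $\mathrm{mFDR}=0$ if $\mathrm{cov}=0$.

## 4 Method

### 4.1 Pooled Selection and PACE

Given a fitted risk function $s$ with values in $[0,1]$, sort the scores $s_i=s(Z_i)$ increasingly. The *pooled rule with offset $\delta$* reports the first $\widehat k$ verdicts, where

$$\widehat k=\max\Big(\Big\{k\in[m]:\frac1m\sum_{j\le k}(s_{(j)}-\alpha)+\delta\le0\Big\}\cup\{0\}\Big).\tag{2}$$

PACE takes $\delta=0$, breaks ties in a fixed order, and uses $s=\widehat p/\widehat q$, with $s=1$ where $\widehat q=0$. Here $K_h(u)=K(u/h)/h$ and

$$\widehat q(g,y)=\frac1n\sum_{k:G_k'=g}K_h(y-C_k'),\qquad \widehat p(g,y)=\frac1n\sum_{k:G_k'=g}K_h(y-C_k')D_k'.$$

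The bandwidth is deterministic. Our kernel estimates are made one group at a time, so the upper bounds also allow group bandwidths $h_g\asymp h$.

### 4.2 Debiased PACE

Put $\bar\tau_m=(\log^2m/m)^{1/3}$ and $h=\max\{n^{-1/5},\bar\tau_m\}$. Split the calibration set into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Break ties in (2) by group, then confidence, then index.

1. **Fit.** For each $g$ and $j$, fit a least-squares line of $D'$ on $C'$, using the first-half records in $\{g\}\times[(j-1)h,(j+2)h)$. On $\{g\}\times[jh,(j+1)h)$, let $s$ be this line clipped to $[0,1]$. Set $s=1$ there if the fit is not unique.
2. **Locate the cutoff.** Run (2) with $\delta=0$. Set $t_0=s_{(\widehat k+1)}$, or $t_0=1$ if $\widehat k=m$.
3. **Measure the bias.** On the second half, compute
$$\widehat\delta=\frac1{n_2}\sum_k\{D_k'-s(Z_k')\}\mathbf 1\{s(Z_k')\le t_0\}.$$
4. **Report.** Run (2) with $\delta=\widehat\delta+\mu$, where $\mu\in[0,1]$ is an optional deterministic safety margin.

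The procedure does not refit the router or make additional Judge calls.

## 5 Theoretical Analysis

Section 5.1 states the assumptions and Section 5.2 gives the expansion behind our sharp upper bounds. Sections 5.3 and 5.4 treat the two procedures, and Section 5.5 specializes the rates.

### 5.1 Assumptions and Regularity Conditions

The three assumptions are those of Anonymous (2026), with constants absorbed into $\gamma_m$ and $\zeta_m$. As in that paper's proofs, the common support is an interval.

**Assumption 1 (Routing stability).** *Let $\widehat\rho^{(-i)}$ be the router fitted without $X_i$, and let $X$ be a fresh instance. For some deterministic router $\rho^\star$,*

$$\frac1m\sum_i\Pr\{\widehat\rho(X_i)\ne\widehat\rho^{(-i)}(X_i)\}\le\zeta_m,$$

$$\frac1m\sum_i\Pr\{\widehat\rho^{(-i)}(X)\ne\rho^\star(X)\}\le\gamma_m,\qquad \Pr\{\widehat\rho(X)\ne\rho^\star(X)\}\le\gamma_m.$$

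Write $(Z^\star,D^\star)$ for the record and disagreement under $\rho^\star$. Let $\ell(z)=\mathbb E[D^\star\mid Z^\star=z]$ and $L=\ell(Z^\star)$.

**Assumption 2 (Smoothness).** *For a compact interval $\mathcal C$, the record $Z^\star$ has a density $q$ on $\mathcal Z=[M]\times\mathcal C$ that is bounded above and away from zero. On each component $\{g\}\times\mathcal C$, $q$ is Lipschitz and $\ell'$ is bounded and Lipschitz. The kernel is a bounded symmetric probability density with finite second moment.*

**Assumption 3 (Regular cutoff).** *Let $\Psi(u)=\mathbb E[(L-\alpha)\mathbf 1\{L\le u\}]$ and $t=\sup\{u\in[0,1]:\Psi(u)\le0\}$. Then $t\in(\alpha,1)$, $\Psi(t)=0$, and $p^\star:=\Pr(L\le t)\ge p_0>0$. For $0<u\le u_0$,*

$$\Pr(|L-t|\le u)\le C_Lu,\qquad\min\{-\Psi(t-u),\Psi(t+u)\}\ge c_\Psi u.$$

Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$, $t-\alpha$, $M$, $K$, and the constants in Assumptions 2–3. We write

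$$\mathrm{Err}=|\mathrm{mFDR}-\alpha|+|\mathrm{cov}-p^\star|,\qquad\sigma=(nh)^{-1/2},$$

$$\tau_m=\begin{cases}(\log m/m)^{1/2}&\text{for a frozen router},\\ \bar\tau_m&\text{otherwise}.\end{cases}$$

For the lower bounds, fix $\alpha\in(0,1/2)$ and $M=2$. Let $\mathcal P(\gamma,\zeta)$ be the class of laws, population routers, and routing algorithms satisfying Assumptions 1–3 with rates $\gamma,\zeta\in[0,1]$. Its regularity constants are fixed at sufficiently permissive values depending only on $\alpha$.

### 5.2 Second-Order Expansion of Excess Disagreement

Let $s^\circ$ be the risk function that would be fitted if the calibration set were routed by $\rho^\star$. Its integrated error on the oracle's reporting region is

$$B=\int_{\{\ell\le t\}}(\ell-s^\circ)\,q.$$

For kernel regression, let $p_h,q_h$ be the means of $\widehat p,\widehat q$ under $\rho^\star$, and put $\ell_h=p_h/q_h$.

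**Proposition 1 (Second-order expansion).** *Suppose Assumptions 1–3 hold and $\max\{n^{-1/3},\tau_m\}\le h\le h_0$, where $h_0$ is a small constant. Consider any of these cases:*

- *the piecewise-linear fit, with $\varepsilon=h^2+\sigma$;*
- *the Gaussian-kernel fit and a frozen router, with $\varepsilon=\sup_{\mathcal Z}|\ell_h-\ell|+\sigma$;*
- *the Gaussian-kernel fit and any router, with $\varepsilon=h$.*

*Let $\delta\in[-2,2]$ be any function of the routed calibration data and $Z_1,\dots,Z_m$. Put $\eta=\varepsilon^2+\tau_m^2+\gamma_m+\zeta_m+\mathbb E\delta^2$. Then rule (2) satisfies*

$$\mathcal E=\mathbb EB-\mathbb E\delta+O(\eta),\qquad|\mathrm{cov}-p^\star|\lesssim|\mathcal E|+\eta.$$

The proof is in Appendix A.3. At first order, only the *mean* of the estimation error matters. Routing enters linearly, with no factor $1/h$.

### 5.3 Sharp mFDR Control for PACE

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold, $K$ is the standard Gaussian kernel, and $h\ge\max\{n^{-1/3},\tau_m\}$. Then PACE satisfies*

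$$|\mathrm{mFDR}-\alpha|+|\mathrm{cov}-p^\star|\lesssim h^2+\gamma_m+\zeta_m.$$

In particular, $\mathrm{mFDR}\to\alpha$ whenever $h,\gamma_m,\zeta_m\to0$ with $h$ in this range. The condition $\gamma_m=o(n^{-1/5})$ is not needed.

**Theorem 2 (Matching lower bound).** *There are constants $A,c,h_0>0$ such that, for $\max\{An^{-1/3},\bar\tau_m\}\le h\le h_0$, Gaussian-kernel PACE satisfies*

$$\sup_{\mathcal P(\gamma,\zeta)}(\mathrm{mFDR}-\alpha)\ge c\,(h^2+\gamma+\zeta).$$

Without any restriction on the kernel or the bandwidth, we have the following.

**Proposition 2 (Arbitrary kernels).** *Under Assumptions 1–3, PACE satisfies*

$$\mathrm{Err}\lesssim m^{-1/2}+b+\sigma+\gamma_m/h+\zeta_m$$

*with $b=h$. If $\ell\ne t$ at the endpoints of every component, one may take $b=h^2$, with a constant that also depends on these gaps.*

At $h\asymp n^{-1/5}$, this implies (1) and replaces both of its routing terms by their squares. The proofs are in Appendices A.4 and A.5.

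### 5.4 Minimax-Optimal Control

**Theorem 3 (Debiased PACE).** *Suppose Assumptions 1–3 hold, and put $\eta_0=n^{-4/5}+\gamma_m+\zeta_m+\tau_m^2$. With $\mu=0$, Debiased PACE satisfies*

$$\mathrm{Err}\lesssim\eta_0.$$

*Moreover, there are constants $A,c>0$ such that any margin $A\eta_0\le\mu\le c$ gives $\mathrm{mFDR}\le\alpha$ and $\mathrm{cov}\ge p^\star-O(\mu)$.*

**Theorem 4 (Minimax lower bound).** *Consider any rule for choosing which routed verdicts to report. It may be randomized and may use all inputs, all Judges' outputs, the router, and the calibration labels. For all $n$ and $m$,*

$$\sup_{\mathcal P(\gamma,\zeta)}\big\{(\mathrm{mFDR}-\alpha)_++(p^\star-\mathrm{cov})_+\big\}\gtrsim n^{-4/5}+\gamma+\zeta.$$

*For $\zeta=0$, the supremum may be restricted to frozen routers.*

Debiased PACE is therefore minimax rate-optimal whenever $\tau_m^2\lesssim n^{-4/5}+\gamma_m+\zeta_m$. The proofs are in Appendices A.6 and A.7.

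### 5.5 Examples of Routers

Propositions 2 and 3 of Anonymous (2026) give $\gamma_m=O(m^{-1/2})$ and $\zeta_m=O(m^{-1})$ for regular score-quantile and test-adapted multiclass routers. Since $\bar\tau_m^2=o(m^{-1/2})$, the test-batch term is negligible at these rates. Table 1 compares the guarantees.

Table 1: Orders of the error bounds when $n\asymp m$.

| Result | $\gamma_m=\zeta_m=0$, frozen | $\gamma_m\asymp m^{-1/2}$, $\zeta_m\asymp m^{-1}$ |
|---|---|---|
| Bound (1), $h\asymp n^{-1/5}$ | $n^{-1/5}$ | $n^{-3/20}$ |
| Theorem 1, $h\asymp n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Theorem 1, smallest allowed $h$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Theorem 3 | $n^{-4/5}$ | $n^{-1/2}$ |
| Theorem 4 (lower bound) | $n^{-4/5}$ | $n^{-1/2}$ |

## 6 Limitations

The sharp rate for PACE covers the Gaussian kernel and deterministic bandwidths in the stated range. We do not know whether the term $\tau_m^2$ in Theorem 3 can be removed. The lower bounds are worst-case statements over Assumption 1, and a particular router may do better. Constants are not explicit, and we report no experiments.

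## 7 Conclusion

The worst-case excess disagreement of Gaussian-kernel PACE has order $h^2+\gamma_m+\zeta_m$ over a wide range of bandwidths. A piecewise-linear fit with a corrected budget reduces the first term to $n^{-4/5}$. At the routing rates of the standard examples, no procedure controls both disagreement and coverage at a better rate.

## A Detailed Proofs

### A.1 Notation

For test instance $i$, put

$$L_i=\ell(Z_i^\star),\qquad\xi_i=D_i^\star-L_i,\qquad R_i^\star=\mathbf 1\{L_i\le t\}.$$

Let $\Delta(z)=|\ell(z)-t|$ and $\Delta_i=\Delta(Z_i^\star)$. Assumption 3 gives $\mathbb ER_i^\star=p^\star$ and $\mathbb E[(D_i^\star-\alpha)R_i^\star]=0$.

**Rerouted instances.** An instance is *rerouted* if $\widehat\rho$ and $\rho^\star$ disagree on it. Let $\mathcal O$ be the set of rerouted test indices and $\pi=|\mathcal O|/m$. Let $\pi'$ be the rerouted fraction of the calibration instances used to fit $s$. Since $X_i$ is independent of $\widehat\rho^{(-i)}$, Assumption 1 gives

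$$\mathbb E\pi\le\gamma_m+\zeta_m,\qquad\mathbb E\pi'\le\gamma_m.$$

**Empirical deviations.** Let $\omega$ be the sum of the Kolmogorov distance for the $L_i$ and the largest deviation of the empirical law of the $Z_i^\star$ over intervals. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\omega\lesssim m^{-1/2}$. It also gives $\omega\lesssim\sqrt{\log m/m}$ with probability $1-O(1/m)$.

Enlarge $C_L$ so that its bound holds for every $u>0$. Let $\Psi_m$ be the empirical version of $\Psi$. Then

$$\tfrac1m\#\{i:\Delta_i\le u\}\le C_Lu+2\omega,\qquad\sup_u|\Psi_m(u)-\Psi(u)|\le2\omega,\tag{3}$$

where the second bound follows by integration by parts.

**Reductions.** Considering separately $\mathrm{cov}\ge p_0/2$ and $\mathrm{cov}<p_0/2$ shows that

$$\mathrm{Err}\lesssim|\mathcal E|+|\mathrm{cov}-p^\star|.\tag{4}$$

We assume that $h$ is below a small constant and that $nh\ge1$. Otherwise the claimed upper bounds are trivial.

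### A.2 Lemmas

Lemma 1 describes $\ell$ near the cutoff, and Lemma 2 localizes the pooled rule. Lemmas 3 and 4 control the fitted risks.

**Lemma 1 (Transversal crossings).** *There are a constant $c_1>0$ and a set $\mathcal K\subset\mathcal Z$ of $O(1)$ points such that $\Delta(z)\ge c_1d(z)$. Here $d(z)$ is the distance from $z$ to $\mathcal K$ within its component.*

*Proof.* Let $q\ge q_0$, and let $\Lambda\ge1$ be a Lipschitz constant of $\ell'$. For $u\le|\mathcal C|/2$, the component of $z$ contains an interval of length $u$ with endpoint $z$. On it, $\Delta\le\Delta(z)+|\ell'(z)|u+\Lambda u^2$. Hence

$$q_0u\le C_L\{\Delta(z)+|\ell'(z)|u+\Lambda u^2\}.$$

Put $c=q_0/(3C_L)$ and fix such a $u$ with $\Lambda u\le c$. Then $\Delta(z)\le cu$ implies $|\ell'(z)|\ge c$.

Let $\mathcal K$ consist of the zeros of $\Delta$ and the endpoints of the components. By Rolle's theorem, zeros in one component are at least $c/\Lambda$ apart, so $|\mathcal K|=O(1)$.

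If $\Delta(z)\le cu$, move from $z$ in the direction in which $\Delta$ decreases. It decreases at speed at least $c$ until $\mathcal K$ is reached, so $\Delta(z)\ge c\,d(z)$. Otherwise $\Delta(z)>cu\ge cu\,d(z)$. □

**Lemma 2 (Localization of the pooled rule).** *Suppose $r,v_i\ge0$ and*

$$|s_i-L_i|\le r+\Delta_i/2+v_i\qquad(i\notin\mathcal O).$$

*Put $\bar v=m^{-1}\sum_iv_i$ and $a=m^{-1}\sum_i|s_i-L_i|$. There are constants $A_0,x_0>0$ such that, if $x>0$ and*

$$A_0\big(r+\sqrt{\bar v}+a+\pi+|\delta|+\omega\big)\le x\le x_0,$$

*then rule (2) has the following properties:*

1. *$\widehat k<m$, and $\widehat t:=s_{(\widehat k+1)}$ satisfies $|\widehat t-t|\le x$.*
2. *$-1/m\le m^{-1}\sum_i(s_i-\alpha)R_i+\delta\le0$.*
3. *If $i\notin\mathcal O$ and $R_i\ne R_i^\star$, then $\Delta_i\le4x+2v_i$ and $|s_i-L_i|\le3x+2v_i$.*

*Proof.* Take $x_0=\min\{u_0,(t-\alpha)/4\}$ and $A_0>\max\{12,8/c_\Psi\}$. Let

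$$\mathcal B=\{i:|s_i-L_i|\ge\max(x/2,\,3\Delta_i/4)\}.$$

For $i\in\mathcal B\setminus\mathcal O$, the hypothesis gives $|s_i-L_i|/3\le r+v_i$, so $v_i\ge x/12$. Thus $|\mathcal B|/m\le\pi+12\bar v/x\le2x/A_0$.

Each of the following forces $i\in\mathcal B$:

- $L_i\le t+x/2$ and $s_i>t+x$;
- $L_i>t-x/2$ and $s_i\le t-x$;
- $L_i<\alpha$ and $s_i>t-x$.

Consequently, for $i\notin\mathcal B$,

$$\begin{aligned}(L_i-\alpha)\mathbf 1\{s_i\le t+x\}&\ge(L_i-\alpha)\mathbf 1\{L_i\le t+x/2\},\\(L_i-\alpha)\mathbf 1\{s_i\le t-x\}&\le(L_i-\alpha)\mathbf 1\{L_i\le t-x/2\}.\end{aligned}$$

Let $H(k)=m^{-1}\sum_{j\le k}(s_{(j)}-\alpha)+\delta$ and $k_\pm=\#\{i:s_i\le t\pm x\}$. By (3),

$$H(k_+)\ge\Psi(t+x/2)-2\omega-|\mathcal B|/m-a-|\delta|\ge c_\Psi x/2-4x/A_0>0.$$

In the same way, $H(k_-)<0$. Since $H$ increases beyond $k_+$, we get $k_-\le\widehat k<k_+$, which proves part 1. Part 2 follows from $H(\widehat k)\le0<H(\widehat k+1)$.

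If $R_i\ne R_i^\star$, part 1 gives $\Delta_i\le x+|s_i-L_i|$. Combining this with the hypothesis and $r\le x$ proves part 3. □

For the kernel fit, let $\widehat p^\circ,\widehat q^\circ$ be the sums under $\rho^\star$, and define

$$\nu=|\widehat p^\circ-p_h|+|\widehat q^\circ-q_h|,\qquad\chi=|\widehat p-\widehat p^\circ|+|\widehat q-\widehat q^\circ|.$$

Let $\partial(z)$ be the distance from $z$ to the endpoints of its component. Part 1 below follows the calculations in Lemmas 2 and 6 of Anonymous (2026).

**Lemma 3 (Kernel estimates).** *Uniformly on $\mathcal Z$:*

1. *$q_h\ge c_2>0$, $\ |\ell_h-\ell|\lesssim\min\{h,h^2/\partial\}$, and $\int|\ell_h-\ell|\lesssim h^2$.*
2. *$\mathbb E\nu^4\lesssim\sigma^4$, $\ |s^\circ-\ell_h|\lesssim\nu$, and $|\mathbb Es^\circ-\ell_h|\lesssim\sigma^2$.*
3. *$|s-\ell_h|\lesssim\nu+\chi$ and $|s-s^\circ|\lesssim\chi+\nu^2$.*

*Proof.* By symmetry, $K_h(y-\cdot)$ puts mass at least $1/4$ on $\mathcal C$ for small $h$. This bounds $q_h$ below. Within a component,

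$$q(u)\{\ell(u)-\ell(y)\}=q(y)\ell'(y)(u-y)+O((u-y)^2).$$

Integrate against $K_h(y-u)$ and cancel the symmetric part of the linear term. This gives

$$|\ell_h-\ell|\lesssim h^2+hT(\partial/h),\qquad T(w)=\int_{|u|>w}|u|K(u)\,du.$$

The finite second moment gives $T(w)\lesssim\min(1,1/w)$ and $\int_0^\infty T<\infty$. Part 1 follows.

The centered sums in $\nu$ have fourth moments $O((nh)^{-3}+(nh)^{-2})=O(\sigma^4)$. Since $\widehat q^\circ s^\circ=\widehat p^\circ$, even when $\widehat q^\circ=0$,

$$q_h(s^\circ-\ell_h)=(\widehat p^\circ-p_h)-s^\circ(\widehat q^\circ-q_h).$$

Hence $|s^\circ-\ell_h|\lesssim\nu$. The expectation of the right side equals $-\mathbb E[(s^\circ-\ell_h)(\widehat q^\circ-q_h)]=O(\sigma^2)$. This proves part 2.

The same identity for $s$ gives $|s-\ell_h|\lesssim\nu+\chi$. Finally,

$$\widehat q^\circ(s-s^\circ)=(\widehat p-\widehat p^\circ)-s(\widehat q-\widehat q^\circ).$$

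So $|s-s^\circ|\lesssim\chi$ when $\nu\le c_2/2$. Otherwise $|s-s^\circ|\le1\lesssim\nu^2$. □

A *cell* is a nonempty intersection of $\mathcal Z$ with a grid interval $\{g\}\times[jh,(j+1)h)$. There are $O(1/h)$ cells.

**Lemma 4 (Cellwise errors).** *In each case of Proposition 1, $\varepsilon\lesssim h$. There are random variables $e_I\ge0$ and $v_I\in[0,1]$ such that, on each cell $I$,*

$$|s^\circ-\ell|\le e_I,\qquad|s-s^\circ|\le v_I.$$

*They satisfy $\mathbb Ee_I^4\lesssim\varepsilon^4$, and $v:=h\sum_Iv_I$ satisfies $\mathbb Ev\lesssim\gamma_m+\varepsilon^2$. For the Gaussian fit, $\widehat q\ge c_2/2$ on $I$ whenever $v_I$ is below a small constant.*

*Proof.* The bound $\varepsilon\lesssim h$ follows from $nh^3\ge1$ and Lemma 3.

*Gaussian fit.* Put $\nu_I=\sup_I\nu$ and $\chi_I=\sup_I\chi$. Let $f$ be either centered sum in $\nu$. Then $hf'$ is a sum of the same form with the bounded integrable kernel $K'$. For any fixed $z_I\in I$, the inequality $\sup_I|f|\le|f(z_I)|+\int_I|f'|$ and Minkowski's inequality give $\mathbb E\nu_I^4\lesssim\sigma^4$.

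For every real $u$, we have $h\sum_I\sup_IK_h(\cdot-u)\lesssim1$. Each rerouted instance removes one record and adds one, so $h\sum_I\chi_I\lesssim\pi'$. By Lemma 3, for a large constant $A_1\ge1$ we may take

$$e_I=\sup_I|\ell_h-\ell|+A_1\nu_I,\qquad v_I=\min\{1,A_1(\chi_I+\nu_I^2)\}.$$

If $v_I<1$, then $\widehat q\ge c_2-v_I-\sqrt{v_I}$ on $I$.

*Piecewise-linear fit.* Put $\phi(y)=(1,y/h-j)^\top$. Summing over the fitting window of $I$, let

$$\Gamma=\frac1{n_1h}\sum_k\phi(C_k')\phi(C_k')^\top,\qquad\beta=\frac1{n_1h}\sum_k\phi(C_k')D_k'.$$

The fitted line is $\phi^\top\Gamma^{-1}\beta$. Let $(\Gamma^\circ,\beta^\circ)$ be the same pair under $\rho^\star$. Let $\nu_I$ be its distance from its mean, and let $\chi_I$ be its distance from $(\Gamma,\beta)$. As above, $\mathbb E\nu_I^4\lesssim\sigma^4$ and $h\sum_I\chi_I\lesssim\pi'$.

The window meets $\mathcal Z$ in an interval of length at least $h$. Thus the mean of $(\Gamma^\circ,\beta^\circ)$ is bounded, and the eigenvalues of $\mathbb E\Gamma^\circ$ are bounded below. The map $(\Gamma,\beta)\mapsto\Gamma^{-1}\beta$ is therefore Lipschitz on a ball of fixed radius around this mean.

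Least squares reproduces affine functions, so Taylor's theorem puts the population line within $O(h^2)$ of $\ell$ on $I$. It follows that

$$|s^\circ-\ell|\lesssim h^2+\nu_I,\qquad|s-s^\circ|\lesssim\chi_I+\nu_I^2.$$

Outside the ball these bounds are trivial, because the fits lie in $[0,1]$. They supply $e_I$ and, after truncation at one, $v_I$. □

### A.3 Proof of Proposition 1

**Step 1: a localization radius.** Give cell $I$ the weight $w_I=1+\inf_{z\in I}d(z)/h$. By Lemma 1, at most $O(u)$ cells have weight at most $u$, for $u\ge1$. Hence

$$\text{the $j$-th smallest weight is}\ \gtrsim j.\tag{5}$$

Let $e_*=\max_Ie_I/\sqrt{w_I}$. Then $\mathbb Ee_*^4\lesssim\varepsilon^4\sum_Iw_I^{-2}\lesssim\varepsilon^4$.

For $z\in I$, we have $\sqrt{w_I}\le1+\sqrt{\Delta(z)/(c_1h)}$. Put $r=e_*+e_*^2/(2c_1h)$. The arithmetic–geometric mean inequality gives

$$|s(z)-\ell(z)|\le r+\Delta(z)/2+v_I\qquad(z\in I).\tag{6}$$

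Since $\varepsilon\lesssim h$, we have $\mathbb Er^2\lesssim\varepsilon^2$. With $\bar e=h\sum_Ie_I$ and a large constant $A_2\ge1$, define

$$x=A_2\big(\varepsilon+\tau_m+r+\bar e+\sqrt v+\sqrt\pi+|\delta|\big).$$

Lemma 4 gives $\mathbb Ex^2\lesssim\eta$.

Order the test indices by $Z_i^\star$, first by group and then by confidence. These points are almost surely distinct. A *block* is a set of consecutive indices in this order. Given $(Z_i^\star)_{i\le m}$, the $\xi_i$ are independent and centered, each with range of length one. By Hoeffding's inequality and a union bound, with probability at least $1-2m^{-2}$,

$$\Big|\sum_{i\in Q}\xi_i\Big|\le\sqrt{2|Q|\log m}\quad\text{for every block }Q.\tag{7}$$

Let $\mathcal G$ be the event that (7) holds, $\omega\lesssim\sqrt{\log m/m}$, and $x\le x_0$. Then $\Pr(\mathcal G^c)\lesssim\eta$. All averages below are bounded, so $\mathcal G^c$ contributes $O(\eta)$ to their expectations.

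On $\mathcal G$, we have $\omega\lesssim\tau_m\le h$, so each cell contains $O(mh)$ of the $Z_i^\star$. Put $v_i=v_I$ for $Z_i^\star\in I$. Then $\bar v\lesssim v\lesssim1$ and $a\lesssim\pi+\bar e+v$. Thus Lemma 2 applies on $\mathcal G$ once $A_2$ is large enough.

**Step 2: the cost of changed decisions.** Let $i\notin\mathcal O$ and $R_i\ne R_i^\star$. If $v_i\ge x$, Lemma 2 gives $\Delta_i+|s_i-L_i|\le11v_i$. Otherwise this sum is at most $11x$, and $\Delta_i\le6x$. By (3), the second case covers an $O(x)$ fraction of the indices. Therefore, on $\mathcal G$,

$$\frac1m\sum_i(\Delta_i+|s_i-L_i|)\,|R_i-R_i^\star|\lesssim\pi+v+x^2\lesssim x^2.\tag{8}$$

The same argument applies to (6) with the law of $Z^\star$ in place of its empirical law. For every $u$ with $|u-t|\le x$, it gives

$$\int|s-\ell|\,\big|\mathbf 1\{s\le u\}-\mathbf 1\{\ell\le t\}\big|\,q\lesssim x^2.\tag{9}$$

**Step 3: dependence on the test errors.** We claim that

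$$\Big|\frac1m\sum_i\mathbb E[\xi_iR_i]\Big|\lesssim\eta.\tag{10}$$

Suppose first that the router is frozen. Let $\widetilde R_i$ be the decision on $i$ when the procedure receives $Z_i^\star$ in place of $Z_i$. It depends only on $Z_i^\star$ and on variables independent of instance $i$, so $\mathbb E[\xi_i\widetilde R_i]=0$. Since $\widetilde R_i=R_i$ for $i\notin\mathcal O$, the left side of (10) is at most $\mathbb E\pi$.

Now let the router be arbitrary, so that $\tau_m^3=\log^2m/m$. Work on $\mathcal G$. There is a set $S$ with

$$\{s<\widehat t\}\subset S\subset\{s\le\widehat t\},\qquad R_i=\mathbf 1_S(Z_i^\star)\quad(i\notin\mathcal O).$$

For the piecewise-linear fit, $s$ is monotone on each cell. The tie-breaking rule then lets us take $S\cap I$ to be a union of at most two intervals.

Put $F=\mathbf 1_S-\mathbf 1\{\ell\le t\}$. Since $\mathbb E[\xi_iR_i^\star]=0$, it suffices to show

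$$\Big|\frac1m\sum_i\xi_iF(Z_i^\star)\Big|\lesssim x^2.\tag{11}$$

Suppose a region contains $N$ test points and splits into $J$ intervals or single points, on each of which $F$ is constant. By (7) and Cauchy–Schwarz, its contribution to (11) is at most

$$m^{-1}\sqrt{2JN\log m}.\tag{12}$$

Call a cell *disturbed* if $v_I\ge c_3hw_I$. Here $c_3\le\min(c_1/8,1/2)$ is small enough that the last assertion of Lemma 4 applies to all undisturbed cells, which is possible because $hw_I\le2$. Then

$$\sum_{I\text{ disturbed}}w_I\le\frac v{c_3h^2}\lesssim\frac{x^2}{h^2}.\tag{13}$$

Let $z$ lie in an undisturbed cell $I$. If $d(z)\ge h$, then $v_I\le2c_3d(z)\le\Delta(z)/4$. If $d(z)<h$, then $v_I\le h$, so $v_I\le\sqrt{hv_I}\le\sqrt v\le x$. In both cases (6) gives $|s-\ell|\le2x+3\Delta/4$ at $z$. Hence, on undisturbed cells,

$$\Delta(z)\ge16x\quad\Longrightarrow\quad(s(z)-\widehat t)\,\operatorname{sign}(\ell(z)-t)\ge x.\tag{14}$$

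So $F$ vanishes outside the disturbed cells and the set $\mathcal N=\{d\le16x/c_1\}$. This set consists of $O(1)$ intervals of length $O(x)$.

*Piecewise-linear fit.* Each disturbed cell has $J=O(1)$ and $N\lesssim mh$. By (12), it contributes $O(\sqrt{h\tau_m^3})=O(h^2)$. By (13), these contributions total $O(x^2)$.

The remaining part of $\mathcal N$ has $J\lesssim1+x/h$ and $N\lesssim mx$. Since $\tau_m\le\min(x,h)$, it contributes at most a constant times

$$\sqrt{(1+x/h)\,x\,\tau_m^3}\lesssim x^2.$$

*Gaussian fit.* Here $x\ge\varepsilon=h$. Let $\mathcal U$ be the collection of cells that are disturbed or meet $\mathcal N$. There are $O(x/h)$ cells of the second kind, each of weight $O(x/h)$. With (13), this gives $\sum_{I\in\mathcal U}w_I\lesssim x^2/h^2$.

Split $\mathcal U$ into maximal runs of adjacent cells. By (5), a run of $k$ cells has total weight $\gtrsim k^2$. Thus

$$\sum_{\text{runs}}k^2\lesssim x^2/h^2.\tag{15}$$

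After decreasing $x_0$, no run fills a component. Each run therefore has an adjacent cell outside $\mathcal U$. Choose a point $(g,y_0)$ in that cell, and consider the entire function

$$f(w)=\widehat p(g,w)-\widehat t\,\widehat q(g,w).$$

Lemma 4 and (14) give $|f(y_0)|\ge c_2h/2$. For complex $w$, the Gaussian kernel gives

$$|f(w)|\le h^{-1}\exp\{(\operatorname{Im}w)^2/(2h^2)\}.$$

The run lies within distance $(k+1)h$ of $y_0$. Apply Jensen's formula on the disc centered at $y_0$ with radius $2(k+1)h$. The number of zeros of $f$ on the run is at most

$$\frac{2(k+1)^2+\log\{2/(c_2h^2)\}}{\log2}\lesssim k^2\log m.$$

Because $\widehat q(g,y_0)>0$, the Gaussian sum $\widehat q(g,\cdot)$ is positive on the real line. So $s-\widehat t$ has the sign of $f$, and $F$ can change only at zeros of $f$ or points of $\mathcal K$.

By (15), the cells of $\mathcal U$ together have $J\lesssim(x^2/h^2)\log m$ and $N\lesssim mh\cdot x^2/h^2$. Their contribution (12) is at most a constant times

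$$x^2\sqrt{\frac{\log^2m}{mh^3}}\le x^2.$$

This proves (11), and hence (10).

**Step 4: the expansion.** Write

$$(D_i-\alpha)R_i=(D_i-D_i^\star)R_i+\xi_iR_i+(L_i-s_i)R_i+(s_i-\alpha)R_i.$$

Average over $i$ and take expectations. The first term is $O(\mathbb E\pi)$, and the second is $O(\eta)$ by (10). The fourth is $-\mathbb E\delta+O(\eta)$ by Lemma 2. For the third, (8) and Lemma 4 give, on $\mathcal G$,

$$\frac1m\sum_i(L_i-s_i)R_i=\frac1m\sum_i\{L_i-s^\circ(Z_i^\star)\}R_i^\star+O(x^2).$$

The average on the right has mean $\mathbb EB$, since $s^\circ$ is independent of the test batch. This proves the expansion of $\mathcal E$.

For coverage, use the identity

$$(t-\alpha)(R_i-R_i^\star)=(D_i^\star-\alpha)(R_i-R_i^\star)-\xi_i(R_i-R_i^\star)-\Delta_i|R_i-R_i^\star|.$$

The averaged expectations of the three terms on the right are $\mathcal E+O(\mathbb E\pi)$, $O(\eta)$ by (10), and $O(\eta)$ by (8). □

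### A.4 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Lemma 3 gives

$$\mathbb EB=\int_{\{\ell\le t\}}(\ell-\ell_h)\,q+O(\sigma^2)=O(h^2).\tag{16}$$

Apply Proposition 1 with $\varepsilon=h$ and $\delta=0$, and then use (4). □

*Proof of Proposition 2.* By Lemma 3, $|\ell_h-\ell|\le O(b)+\Delta/4$. This is immediate for $b=h$. For $b=h^2$, the function $\Delta$ is bounded below near the endpoints, and the bias is $O(h^2)$ elsewhere.

Boundedness of $K$ gives $\chi\lesssim\pi'/h$. So, for a large constant $A_1$, the hypothesis of Lemma 2 holds with

$$r\asymp b+\sigma+\pi'/h,\qquad v_i=\big(A_1\nu(Z_i^\star)-\sigma-\Delta_i/4\big)_+.$$

Use $(u-w)_+\le u^4/w^3$ for $u\ge0$ and $w>0$, together with the margin bound in Assumption 3. This gives

$$\mathbb Ev_i\lesssim\sigma^4\,\mathbb E(\sigma+\Delta_i)^{-3}\lesssim\sigma^4\int_0^\infty\frac{u\,du}{(\sigma+u)^4}\lesssim\sigma^2.$$

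Lemma 3 also gives $\mathbb Ea\lesssim\mathbb E\pi+h^2+\sigma+\gamma_m/h$. Hence $x=A_0(r+\sqrt{\bar v}+a+\pi+\omega)$ has expectation of the order claimed.

If $x\le x_0$, Lemma 2 and (3) yield

$$\frac1m\sum_i|R_i-R_i^\star|\le\pi+\frac{\bar v}x+\frac1m\#\{i:\Delta_i\le6x\}\lesssim x.$$

The final bound is trivial if $x>x_0$. Comparing with the oracle decisions gives $|\mathcal E|+|\mathrm{cov}-p^\star|\lesssim\mathbb Ex$, and (4) finishes the proof. □

### A.5 Proof of Theorem 2

Any joint law of $\rho^\star(X)$ and the two Judges' confidences and errors can be realized by letting $X$ list these variables and taking $Y\equiv1$. Since $\mathrm{cov}\le1$, it suffices to show $\mathcal E\gtrsim h^2+\gamma+\zeta$.

**The smoothing term.** Take two identical components with $\mathcal C=[0,1]$. Let $q$ be smooth and nonincreasing, equal to $2\kappa$ on $[0,1/8]$ and to $\kappa$ on $[1/4,1]$, where $\kappa$ normalizes the density. Let $\psi$ be smooth, nondecreasing, and constant near both endpoints, with $\psi'=2$ on $[1/8,1/4]$ and $\psi'(1/2)=1$.

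Put $\ell=\alpha+\lambda(\psi-\bar\psi)$. Here $\bar\psi$ is the $q$-weighted mean of $\psi$ on $[0,1/2]$, and $\lambda>0$ is small enough that $0<\ell<1$. Assumptions 2–3 hold with $t=\ell(1/2)$.

Taylor expansion gives, uniformly,

$$q(\ell_h-\ell)=h^2(q\ell''/2+q'\ell')+O(h^3).$$

Boundary effects are exponentially small, because $\ell$ is constant near the endpoints. Summing over both components and integrating by parts,

$$\int_{\{\ell\le t\}}(\ell-\ell_h)q=-h^2\Big\{q(\tfrac12)\ell'(\tfrac12)+\int_0^{1/2}q'\ell'\Big\}+O(h^3)=\kappa\lambda h^2+O(h^3).$$

Take $\widehat\rho=\rho^\star$. The frozen case of Proposition 1 applies with $\varepsilon\lesssim h^2+\sigma$. With (16), it gives

$$\mathcal E=\kappa\lambda h^2+O\big(h^3+(nh)^{-1}+\log m/m\big)\ge\kappa\lambda h^2/2$$

for $A$ large and $h_0$ small.

**Two failing routers.** Keep this law for $(Z^\star,D^\star)$. Let the seed, shared by the full and leave-one-out fits, declare a *failure* with probability $\theta$. Without failure, the router is $\rho^\star$. On failure:

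- the *swapping router* sends every input to the other Judge, $3-\rho^\star(X)$;
- the *memorizing router* does so only for the inputs on which it was fitted.

The swapping router is frozen and has rates $(\gamma,\zeta)=(\theta,0)$. Since $X$ has no atoms, the memorizing router has rates $(0,\theta)$. We now choose the other Judge's output, independently of $(Z^\star,D^\star)$, so that the excess conditional on failure is at least a positive constant.

*Memorizing router.* Let the other Judge always be wrong, with a fixed confidence $y_0$ satisfying $\ell(y_0)<\alpha$. The calibration set is almost surely routed by $\rho^\star$. By Lemma 3, all scores are below $\alpha$ with probability at least $1/2$ once $h_0$ is small. Every verdict is then reported, so the conditional excess is at least $(1-\alpha)/2$.

*Swapping router.* With probability $3/4$, let the other Judge have confidence $1/2$ and error rate $r_0=\alpha-0.23\lambda'$. Otherwise let it have confidence $1/2+h$ and error rate $r_1=\alpha+0.77\lambda'$. Take $\lambda'=\alpha/2$. The true mean error is $\alpha+0.02\lambda'$.

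Put $\varrho=e^{-1/2}$. The law of the scores does not depend on $h$. As $n,m\to\infty$, their average converges in probability to $r_0+w(r_1-r_0)$, where

$$w=\frac34\cdot\frac{\varrho}{3+\varrho}+\frac14\cdot\frac1{1+3\varrho}<0.22.$$

This limit is below $\alpha$, so every verdict is reported with probability tending to one. Since $n,m\ge h_0^{-3}$, the conditional excess is at least $0.01\lambda'$ for small $h_0$.

Averaging over the seed gives $\mathcal E\gtrsim(1-\theta)h^2+\theta\gtrsim h^2+\theta$. Take $\theta=\max(\gamma,\zeta)$ and the corresponding router. □

### A.6 Proof of Theorem 3

The chosen bandwidth satisfies the conditions of Proposition 1, and

$$\varepsilon^2\lesssim n^{-4/5}+\bar\tau_m^4\lesssim n^{-4/5}+\tau_m^2.$$

Let $\mathcal H$ be generated by the first calibration half, the test batch, and the seed. Given $\mathcal H$, the summands of $\widehat\delta$ are i.i.d. and lie in $[-1,1]$. Replacing $\widehat\rho$ by $\rho^\star$ affects only rerouted instances, so

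$$\Big|\mathbb E[\widehat\delta\mid\mathcal H]-\int_{\{s\le t_0\}}(\ell-s)q\Big|\le2\Pr\{\widehat\rho(X)\ne\rho^\star(X)\mid\mathcal H\}.\tag{17}$$

The integral is $O(\bar e+v)$, and the conditional variance of $\widehat\delta$ is at most $1/n_2$. Hence $\mathbb E\widehat\delta^2\lesssim\eta_0$.

Apply Steps 1–2 of Appendix A.3 to the first run of (2), which has $\delta=0$. Its radius satisfies $\mathbb Ex^2\lesssim\eta_0$, and $|t_0-t|\le x$ on $\mathcal G$. By (9) and Lemma 4, the integral in (17) equals $B+O(x^2)$ on that event. Therefore

$$\mathbb E\widehat\delta=\mathbb EB+O(\eta_0).$$

Now apply Proposition 1 with $\delta=\widehat\delta+\mu$. The term $\mathbb EB$ cancels, leaving

$$\mathcal E=-\mu+O(\eta_0+\mu^2),\qquad|\mathrm{cov}-p^\star|\lesssim\mu+\eta_0.$$

For $\mu=0$, use (4). For $A\eta_0\le\mu\le c$, with $A$ large and $c$ small, we get $\mathcal E\le0$ and the stated coverage bound. □

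### A.7 Proof of Theorem 4

Since $\Psi(t)=0$, we have $\mathbb E(t-L)_+=(t-\alpha)p^\star$. Every reporting rule therefore satisfies

$$\begin{aligned}W&:=\frac1m\sum_i\mathbb E[(D_i-t)R_i+(t-L_i)_+]\\&=\mathcal E+(t-\alpha)(p^\star-\mathrm{cov})\le(\mathrm{mFDR}-\alpha)_++(p^\star-\mathrm{cov})_+.\end{aligned}$$

It suffices to bound $W$ from below.

Let $X=(g,y)$ be uniform on $\{1,2\}\times[0,1]$, with $\rho^\star(X)=g$. Both Judges have confidence $y$. Judge $g$ answers 1, the other Judge answers 2, and $\Pr(Y=2\mid X)=\ell(X)$. Given everything available to the procedure, the two Judges' error probabilities on test instance $i$ are $L_i$ and $1-L_i$.

Put $\lambda=\min(\alpha,1/2-\alpha)$ and $\ell_0(g,y)=\alpha+\lambda(y-1/4)$. This function takes values in $(0,1/2)$. Its cutoff is $\bar t=\alpha+\lambda/4$, and $p^\star=1/2$.

**The routing terms.** Take $\ell=\ell_0$ and either failing router from Appendix A.5. Without failure, the conditional mean of each summand of $W$ is $\Delta_i\mathbf 1\{R_i\ne R_i^\star\}\ge0$. On failure it is at least $(\bar t-L_i)_+$, because $1-L_i>\bar t$. Thus $W\ge\theta\lambda/8$, and we may take $\theta=\max(\gamma,\zeta)$.

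**The calibration term.** Take $\widehat\rho=\rho^\star$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported on $[-1,1]$, and equal to one on $[-1/2,1/2]$. For $b=cn^{-1/5}$ with $c$ small, define

$$\ell^\pm(g,y)=\ell_0(g,y)\pm(-1)^g\lambda b^2\,\psi\big((y-\tfrac12)/b\big).$$

These functions have slopes in $[\lambda/2,2\lambda]$ and uniformly bounded second derivatives. On the two components, they cross $\bar t$ at $y=1/2-b^2$ and $y=1/2+b^2$, in one order or the other. Direct integration gives $\Psi^\pm(\bar t)=-\lambda b^4/2$.

The derivative of $\Psi^\pm$ is bounded above and away from zero near $\bar t$. So the cutoffs satisfy $t^\pm=\bar t+O(b^4)$, and Assumptions 2–3 hold with uniform constants.

The set $T=\{|y-1/2|\le b^2/4\}$ has probability $b^2/2$. On $T$, the differences $\ell^+-t^+$ and $\ell^--t^-$ have opposite signs and magnitude at least $\lambda b^2/2$.

The Kullback–Leibler divergence between the two laws of the calibration set is $O(nb^5)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The test inputs have the same law under both hypotheses.

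Condition on the test inputs, with $X_i\in T$. The two oracle decisions on $i$ are opposite, so the two probabilities of $R_i\ne R_i^\star$ sum to at least $1/2$. Consequently,

$$W^++W^-\ge\frac{\lambda b^2}2\cdot\frac{b^2}2\cdot\frac12\gtrsim n^{-4/5}.$$

Taking the worst of these examples proves the bound. Only the memorizing router depends on the test batch, which gives the last assertion. □
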